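# Second-Order Leakage of Arbitrary Channel Codes under Universal Hashing: A Central Limit Theorem Away from Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any channel code becomes a wiretap code when a universal₂ hash function is added. The leakage is governed by $F=-\log P(A|E^n)$, where $A$ is the transmitted codeword and $E^n$ is the eavesdropper's output. We prove a central limit theorem for $F$, conditionally on $A$, that requires no structure of the code. For every memoryless channel with finite input alphabet, the distance to a Gaussian law on the scale $\sqrt n$ is bounded in terms of the sensitivity of the output to a few erasures. Along families such as the binary symmetric, erasure and bounded-SNR binary-input Gaussian channels, this distance is at most $\epsilon$ outside $N$ intervals of noise levels of length $N/\sqrt n$, where $N$ depends on neither the code nor $n$. The order of this length is optimal. Outside these intervals we determine the leaked mutual information to within $\epsilon\sqrt n+1$, with a converse for all equal-size binnings of the same code. We also disprove Akcay's conjecture on the conditional Rényi entropy of capacity-achieving codes.

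## I. Introduction

Wyner [1] and Csiszár and Körner [2] found the largest rate of reliable and secret communication over a wiretap channel. A convenient way to build wiretap codes is to put a universal₂ hash function on top of an existing channel code [3], [4]. The general finite-length bounds for this construction [3]–[5] are usually evaluated through single-letter quantities of the eavesdropper's channel. They guarantee secrecy, but for a given code they can miss the true secrecy rate already in the first order. The exact second-order behaviour of hashing is known when $(A^n,E^n)$ is an i.i.d. source [6], [7]. Akcay [8] proposed to carry the analysis of [6] over to a codeword and its channel output. Independence is then lost. In its place, [8] conjectures a bound on the conditional Rényi entropy and derives a second-order term larger than $\sqrt n$.

The purpose of this paper is to find the actual second-order leakage of a given code. We show that the Gaussian behaviour behind [6] survives for *every* code, with two necessary qualifications. The mean and variance may depend on the transmitted codeword. Also, along a family of increasingly noisy channels (Definition 5), a bounded number of windows of width $O(1/\sqrt n)$ must be excluded. These contain the phase transitions of the code. Our results concern a fixed channel code, and we do not optimize over all wiretap codes.

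For good codes, variance bounds and an equipartition property of the output were proved in [9]. Central limit theorems are known for the conditional information of sources with Markov-type dependence [10], and for the free energy of particular random models [11]–[13]. To our knowledge, none was known for arbitrary codes. Our proof uses Stein's method with resampling [14], which reduces the problem to the concentration of an overlap, as in [11]. The new step is a proof of this concentration without any locality or mixing. It combines a version of Marton's coupling [15] with the area identity [16]. The use of a small erasure perturbation to regularize a posterior is related to [17].

In Sections II and III, we fix notation and define the model. In Section IV, we construct a coupling of two channel outputs that detects the fluctuations of a given function. In Section V, we show that the increments of $F$ barely change under any such coupling. In Section VI, we prove the central limit theorem and bound the set of exceptional noise levels. Section VII recalls one-shot hashing bounds. In Section VIII, we obtain the second-order leakage, specialize it to linear and to capacity-achieving codes, and disprove the conjecture of [8].

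## II. Preliminaries

Logarithms are natural, $|x|^+=\max(x,0)$, and $h$ is the binary entropy function. Mutual information is written $I(X\wedge Y)$. For $J\subset[n]$ we write $E_J=(E_j)_{j\in J}$ and $E_{\sim i}=E_{[n]\setminus i}$. The variable $G$ is standard Gaussian with distribution function $\Phi$. The random set $T_\tau\subset[n]$ contains each index independently with probability $\tau$. Both $G$ and $T_\tau$ are independent of everything else.

**Definition 1.** The Wasserstein distance $d_W(\xi,\zeta)$ between the laws of two real random variables is the supremum of $|\mathbb E\phi(\xi)-\mathbb E\phi(\zeta)|$ over 1-Lipschitz functions $\phi$.

For probability densities $r,q$ with $D=D(r\|q)$, we use the standard bounds
$$\|\sqrt r-\sqrt q\|_2^2\le D,\qquad \int r\,\Big|\log\frac rq\Big|\le D+\sqrt{2D}.\tag{1}$$
The second follows from $\int r\,|\log(q/r)|^+\le\int|q-r|^+$ and Pinsker's inequality.

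For any real function $\psi$ on subsets of $[n]$, differentiating $\mathbb E\psi(T_\tau)$ gives the area identity
$$\psi([n])-\psi(\emptyset)=\int_0^1\sum_i\mathbb E\big[\psi(T_\tau\cup i)-\psi(T_\tau\setminus i)\big]\,d\tau.\tag{2}$$

## III. Channel Model

The legitimate receiver and the eavesdropper observe the outputs of memoryless channels $V:\mathbf X\to\mathbf Y$ and $U:\mathbf X\to\mathbf E$. The set $\mathbf X$ is finite, and $\mathbf E$ may be any standard Borel space. A wiretap code consists of

- a channel encoder $e_0:\mathbf A\to\mathbf X^n$, with $\mathbf A$ finite, and a decoder for it;
- a *binning*, that is, a map $f_S:\mathbf A\to\mathbf M$ depending on a public seed $S$, whose preimages all have size $|\mathbf A|/|\mathbf M|$.

The message $M$ is uniform and independent of $S$. The sender draws $A$ uniformly from $f_S^{-1}\{M\}$ and transmits $X^n=e_0(A)$. Thus $A$ is uniform and independent of $S$, and the error probability is at most the average error probability of the channel code. We measure leakage by $I(M\wedge E^nS)$ and by the variational distance $\delta=\frac12\|P_{ME^nS}-P_M\times P_{E^nS}\|_1$.

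Sections IV–VI use only the following property of the pair $(A,E)$, where $E=E^n$.

**Definition 2.** The pair $(A,E)$ is a *$B$-bounded source* if $A$ takes finitely many values and, given $A=a$, the $E_i$ are independent with densities $u_i(\cdot|a)\le B$ with respect to a probability measure $\lambda$.

A code on $U$ is $|\mathbf X|$-bounded, with $\lambda=|\mathbf X|^{-1}\sum_xU(\cdot|x)$. More precisely, $\log B$ can be taken to be the max-information of $U$ [4], [8]. From now on, $C$ denotes constants depending only on $B$, and $\langle\xi_i\rangle=\frac1n\sum_i\mathbb E\xi_i$.

Let $F=F(A,E)=-\log P(A|E)$, and put $m(a)=\mathbb E[F|A=a]$ and $v(a)=\operatorname{Var}(F|A=a)$. Our measure of non-Gaussianity is
$$\rho=\frac1{\sqrt n}\sum_aP_A(a)\,d_W\Big(F|_{A=a},\ m(a)+\sqrt{v(a)}\,G\Big).$$

For $i\notin J$, let $q_{i,J}(\cdot|E_J)\le B$ be the conditional density of $E_i$ given $E_J$, without conditioning on $A$. Write $q_i=q_{i,[n]\setminus i}$ and $\ell_i(E)=\log q_i(E_i|E_{\sim i})$.

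**Definition 3.** The *erasure sensitivity* of the source is
$$\omega(\eta)=\big\langle D(q_i\,\|\,q_{i,T_{1-\eta}\setminus i})\big\rangle,\qquad 0\le\eta\le1.$$

This is the extra logarithmic loss in predicting one output symbol when a fraction $\eta$ of the others is erased. Since $\mathbb ED(q_i\|q_{i,J})=I(E_i\wedge E_{\sim i}|E_J)$, it is nondecreasing in $\eta$.

For a function of $(a,e)$, let $\mathsf P_J$ denote averaging over $e_J$ under $\prod_{j\in J}u_j(\cdot|a)$. Set $\Delta_i=F-\mathsf P_iF$. Bayes' rule gives $F=-\log P(a|e_{\sim i})+\ell_i-\log u_i$, where $u_i=u_i(e_i|a)$. Hence
$$\Delta_i=(\ell_i-\mathsf P_i\ell_i)-(\log u_i-\mathsf P_i\log u_i).\tag{3}$$

If $Y$ has density $w$ with respect to $\lambda$, then for $t>0$
$$\Pr(w(Y)\le t)\le t,\qquad\text{and hence}\qquad\mathbb E\,|\log(t/w(Y))|^+\le t.\tag{4}$$
So every moment of $\ell_i$, $\log u_i$ and $\Delta_i$ is bounded in terms of $B$ and its order.

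## IV. Couplings

Let $\theta=1/(2\sqrt n)$. Let $K$ be the channel on $\mathbf E$ that keeps its input with probability $1-\theta$ and otherwise outputs a fresh sample from $\lambda$.

**Definition 4.** A triple $(A,E,E')$ is a *close coupling* if $(A,E)$ and $(A,E')$ both have the law of the source, $\sum_i\Pr(E_i\ne E_i')\le\sqrt n$, and
$$D(P_{E'|E}\|K^n|P_E)\le6\sqrt{Bn},\qquad D(P_{E|E'}\|K^n|P_{E'})\le6\sqrt{Bn}.$$

**Lemma 1.** *Let $u,w\le3B$ be densities and $\chi=\int(w-u)^2/u\,d\lambda$. They have a coupling $(Y,Y')$ such that $\Pr(Y\ne Y')\le\sqrt\chi$, and both $D(P_{Y'|Y}\|K|P_Y)$ and $D(P_{Y|Y'}\|K|P_{Y'})$ are at most*
$$2\chi/\theta+2\theta+\sqrt{3B\chi}.$$

*Proof.* Put $d=\int|w-u|^+\le\sqrt\chi$ and $\chi'=\int(w-u)^2/\max(u,w)\le\chi$. Use the maximal coupling. Given $Y=y$, with probability $\alpha(y)=|1-w(y)/u(y)|^+$ draw $Y'$ from the density $|w-u|^+/d$, and otherwise set $Y'=y$. By data processing,
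$$D(P_{Y'|Y=y}\|K(\cdot|y))\le D(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(\theta))+\alpha\,D\big(|w-u|^+/d\ \big\|\ \lambda\big),$$
where the last term is absent if $d=0$.

The first term is at most $(\alpha-\theta)^2/(\theta(1-\theta))\le2\alpha^2/\theta+2\theta$, and $\mathbb E\alpha^2\le\chi'$. Since $\mathbb E\alpha=d$, Jensen's inequality bounds the mean of the second term by
$$d\log\big(\|w-u\|_2^2/d^2\big)\le\|w-u\|_2\le\sqrt{3B\chi'}.$$
The coupling and $\chi'$ are symmetric in $u$ and $w$, so the reverse divergence obeys the same bound. ∎

**Lemma 2.** *For every integrable function $\Gamma(a,e)$ there is a triple $(A,E,E')$ such that*
$$\mathbb E\big|\Gamma-\mathbb E[\Gamma|A]\big|\le4\,\mathbb E\big|\Gamma(A,E)-\Gamma(A,E')\big|\tag{5}$$
*and the following holds for every $R\subset[n]$. Replacing $E_R$ and $E'_R$ by one common fresh sample from $\prod_{i\in R}u_i(\cdot|A)$ gives a close coupling.*

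*Proof.* Condition on $A=a$, and let $\mu$ be the product law of the output. Let $b$ be a uniform random sign, and put
$$\xi=\operatorname{sgn}(\Gamma-\mathbb E_\mu\Gamma),\qquad Z=1+\tfrac b4(\xi-\mathbb E_\mu\xi).$$
Given $b$, we shall couple $E\sim\mu$ with $E'\sim Z\mu$. Averaged over $b$, both have law $\mu$. Moreover,
$$\mathbb E\big[b\,(\Gamma(a,E')-\Gamma(a,E))\big]=\tfrac14\mathbb E_\mu|\Gamma-\mathbb E_\mu\Gamma|,$$
which gives (5).

Fix $b$ and let $Z_i=\mathbb E_\mu[Z|e_1,\dots,e_i]\in[\frac12,\frac32]$. Under $Z\mu$, the $i$-th symbol has conditional density $w_i=u_iZ_i/Z_{i-1}\le3B$ given the past. Generate the pairs $(E_i,E'_i)$ successively by applying Lemma 1 to $u_i$ and $w_i(\cdot|E'_{<i})$. The corresponding quantities $\chi_i$ satisfy
$$\sum_i\mathbb E\chi_i=\sum_i\mathbb E_\mu\frac{(Z_i-Z_{i-1})^2}{Z_{i-1}}\le2\operatorname{Var}_\mu Z\le\frac12.$$
So the expected number of disagreements is at most $\sqrt n$.

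Let $k_i$ and $k'_i$ be the forward and backward kernels of the $i$-th coupling. The joint law factors in two ways:
$$\mu(de)\prod_ik_i(de'_i|e_i,e'_{<i})=(Z\mu)(de')\prod_ik'_i(de_i|e'_{\le i}).$$
By the chain rule, Lemma 1 and Cauchy–Schwarz, both divergences in Definition 4, computed given $(a,b)$, are at most
$$1/\theta+2n\theta+\sqrt{3Bn/2}\le5\sqrt{Bn}.$$

Now resample $R$. Given $(a,b)$, the coordinates in $R$ are independent of the rest. The rest contribute at most $5\sqrt{Bn}$, by data processing. Each coordinate in $R$ contributes at most $-\log(1-\theta)\le1/\sqrt n$, and no disagreement is created. Finally, by convexity, removing the conditioning on $(a,b)$ does not increase the divergences. ∎

## V. Stability Bounds

Fix $\eta\in(0,1]$ and put
$$\kappa=\omega(\eta)+\frac1{\eta\sqrt n}.$$
The next lemma is the main step. The two outputs in a close coupling lead to almost the same predictions, because each predicts almost as well as both together.

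**Lemma 3.** *If $\kappa\le1$, then every close coupling satisfies*
$$\big\langle|\Delta_i(A,E)-\Delta_i(A,E')|\big\rangle\le C\kappa^{1/3}.$$

*Proof.* The measure $\Lambda(dy,dy')=\lambda(dy)K(dy'|y)$ is symmetric and has marginals $\lambda$. Define
$$\psi(J)=D(P_{E'_J|E_J}\|K^J|P_{E_J}).$$
By data processing, $0\le\psi(J)\le6\sqrt{Bn}$. For $i\notin J$, let $r_{i,J}$ be the conditional $\Lambda$-density of $(E_i,E'_i)$ given $(E_J,E'_J)$. The functions
$$\hat q_{i,J}(y,y')=q_{i,J}(y|E_J),\qquad\hat q'_{i,J}(y,y')=q_{i,J}(y'|E'_J)$$
are also $\Lambda$-densities. The chain rule gives
$$\psi(J\cup i)-\psi(J)=\mathbb ED(r_{i,J}\|\hat q_{i,J}).$$
Exchanging $E$ and $E'$ gives the analogous identity for $\hat q'_{i,J}$.

Apply (2) to the sum of the two set functions. The integrand is nonnegative, so there is $\tau\in[1-\eta,1]$ such that, with $J=T_\tau\setminus i$,
$$\big\langle D(r_{i,J}\|\hat q_{i,J})+D(r_{i,J}\|\hat q'_{i,J})\big\rangle\le\frac{12\sqrt B}{\eta\sqrt n}\le C\kappa.\tag{6}$$
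For each of the two outputs we also have
$$\langle D(q_i\|q_{i,J})\rangle=\omega(1-\tau)\le\kappa.\tag{7}$$

Consider the chain of densities
$$q_i(\cdot|E_{\sim i}),\quad\hat q_{i,J},\quad r_{i,J},\quad\hat q'_{i,J},\quad q_i(\cdot|E'_{\sim i}).$$
Evaluate their logarithms at the realized symbols $(E_i,E'_i)$, and apply the second bound in (1) to each of the four links. By (6) and (7),
$$\langle|\ell_i(E)-\ell_i(E')|\rangle\le C\sqrt\kappa.\tag{8}$$
The measure $\Lambda$ dominates $\frac12\lambda$ placed on the diagonal. So the first bound in (1), applied along the same chain, gives
$$\Big\langle\big\|\sqrt{q_i(\cdot|E_{\sim i})}-\sqrt{q_i(\cdot|E'_{\sim i})}\big\|_{L^2(\lambda)}\Big\rangle\le C\sqrt\kappa.\tag{9}$$

It remains to compare the other terms of (3). For positive $q,q',t$,
$$|\log q-\log q'|\le\frac2{\sqrt t}|\sqrt q-\sqrt{q'}|+|\log(t/q)|^++|\log(t/q')|^+.$$
Insert the two densities of (9), and integrate against $u_i(\cdot|A)$, whose $L^2(\lambda)$ norm is at most $\sqrt B$. Both $(A,E)$ and $(A,E')$ have the law of the source, so by (4) each of the last two terms has mean at most $t$. With $t=\kappa^{1/3}$ we obtain
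$$\langle|\mathsf P_i\ell_i(A,E)-\mathsf P_i\ell_i(A,E')|\rangle\le C\sqrt{\kappa/t}+2t\le C\kappa^{1/3}.$$

The term $\log u_i$ changes only if $E_i\ne E'_i$. By Cauchy–Schwarz it contributes at most $Cn^{-1/4}\le C\sqrt\kappa$. The term $\mathsf P_i\log u_i$ depends on $A$ alone. ∎

## VI. Gaussian Approximation

**Theorem 1.** *For every $B$-bounded source, every $n$ and every $\eta\in(0,1]$,*
$$\rho\le C\Big(\omega(\eta)+\frac1{\eta\sqrt n}\Big)^{1/8},$$
*where $C$ depends only on $B$. Also $\mathbb Ev(A)\le Cn$.*

*Proof.* Write $\mathbb E_T$ for the average over $T=T_\tau$, and define
$$\Psi_{i,\tau}=\mathbb E_T\,\mathsf P_{(T\cup i)^c}\Delta_i=\frac1\tau\,\mathbb E_T\,\mathsf P_{T^c}\Delta_i,\qquad\Psi_i=\int_0^1\Psi_{i,\tau}\,d\tau.\tag{10}$$
The two expressions agree because $\mathsf P_i\Delta_i=0$. The first shows that $\mathsf P_i\Psi_i=0$, and that $\Psi_{i,\tau}$ and $\Psi_i$ have bounded moments. Applying (2) pointwise to $\psi(J)=\mathsf P_{J^c}F$ gives
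$$F-m(A)=\sum_i\Psi_i.$$
Let $\Gamma=\frac1n\sum_i\Delta_i\Psi_i$. Since $\mathbb E[\Psi_i\,\mathsf P_iF|A]=0$, we have $\mathbb E[\Gamma|A]=v(A)/n$. Hence $\mathbb Ev(A)\le Cn$ and $\rho\le C$. We may therefore assume $\kappa\le1$.

*Concentration of $\Gamma$.* Take the triple that Lemma 2 provides for $\Gamma$. A prime denotes evaluation at $(A,E')$. For each $R$, Lemma 3 applies to the resampled triple, and Jensen's inequality gives
$$\langle|\mathsf P_R\Delta_i-(\mathsf P_R\Delta_i)'|\rangle\le C\kappa^{1/3}.$$
Using both expressions in (10), and $\min(1,x)\le x^{9/10}$, we get
$$\langle|\Psi_i-\Psi'_i|\rangle\le C\int_0^1\min(1,\kappa^{1/3}/\tau)\,d\tau\le C\kappa^{3/10}.$$

Hölder's inequality gives $\langle|\xi_i\zeta_i|\rangle\le\langle|\xi_i|\rangle^{5/6}\langle|\xi_i||\zeta_i|^6\rangle^{1/6}$. Apply it to $(\Delta_i-\Delta_i')\Psi_i$ and to $(\Psi_i-\Psi_i')\Delta'_i$. The moment bounds yield $\mathbb E|\Gamma-\Gamma'|\le C\kappa^{1/4}$. By (5),
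$$\mathbb E|\Gamma-v(A)/n|\le C\kappa^{1/4}.\tag{11}$$

*Stein's method.* Condition on $A=a$. Put $\bar F=(F-m(a))/\sqrt n$, $\sigma^2=v(a)/n$, and
$$x=\mathbb E|\Gamma-\sigma^2|,\qquad y=n^{-3/2}\sum_i\mathbb E|\Psi_i|\Delta_i^2.$$
Suppose $\sigma>0$ and let $\phi$ be 1-Lipschitz. By [18, Lemma 2.4] and scaling, the equation $\sigma^2f'(z)-zf(z)=\phi(z)-\mathbb E\phi(\sigma G)$ has a solution with $|f'|\le1/\sigma$ and $|f''|\le2/\sigma^2$.

The variable $\bar F-\Delta_i/\sqrt n$ does not depend on $E_i$, and $\mathsf P_i\Psi_i=0$. Therefore
$$\mathbb E\bar Ff(\bar F)=\frac1{\sqrt n}\sum_i\mathbb E\,\Psi_i\big[f(\bar F)-f(\bar F-\Delta_i/\sqrt n)\big].$$
By Taylor's formula this differs from $\mathbb E\Gamma f'(\bar F)$ by at most $y/\sigma^2$. Thus $d_W(\bar F,\sigma G)\le x/\sigma+y/\sigma^2$.

We also have the trivial bound $d_W(\bar F,\sigma G)\le2\sigma$. Using it when $\sigma\le x^{1/2}+y^{1/3}$ gives, in all cases,
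$$d_W(\bar F,\sigma G)\le2(x^{1/2}+y^{1/3}).$$
Averaging over $a$ and using (11) gives $\rho\le C\kappa^{1/8}+Cn^{-1/6}$. Since $\kappa\ge n^{-1/2}$, the theorem follows. ∎

We next show that $\omega$ is automatically small at most noise levels.

**Definition 5.** Let $0<c\le1$. Channels $(U_t)_{t\in[0,1]}$ with input alphabet $\mathbf X$ form a *$c$-degrading family* if, for $0\le t<t+s\le1$, the channel $U_{t+s}$ is a degraded version of $U_t$ followed by an erasure of probability $cs$. The *EXIT function* of a code is $g(t)=\frac1n\sum_iH(X_i|E_{\sim i})$, computed under $U_t$.

The function $g$ is nondecreasing, with values in $[0,\log|\mathbf X|]$.

**Remark 1.** For any channel $U$ and output distribution $Q$, the family $(1-t)U+tQ$ is 1-degrading: erase with total probability $s/(1-t)$ and fill the erasures from $Q$. This covers the erasure, binary symmetric, $q$-ary symmetric and Z-channels.

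The Gaussian channels with unit variance and means $\pm\mu/2$, where $\mu=\mu_0(1-t)$, form a degrading family too. For $\gamma\ge1$, let $\mathcal E_\gamma=\int|U(\cdot|0)-\gamma U(\cdot|1)|^+$ and $z=\mu^{-1}\log\gamma-\mu/2$. Then $\partial_\mu\mathcal E_\gamma=\Phi'(z)$ and $\mathcal E_\gamma\le1-\Phi(z)$. The Gaussian hazard rate is increasing and $z\ge-\mu_0/2$, so $\partial_\mu\log\mathcal E_\gamma\ge\Phi'(\mu_0/2)$. An erasure of probability $\eta$ multiplies $\mathcal E_\gamma$ by $1-\eta$. For symmetric binary-input channels, degradation is equivalent to the ordering of all $\mathcal E_\gamma$ [19]. Hence $c=\mu_0\Phi'(\mu_0/2)/2$ works.

**Theorem 2.** *Let $(U_t)$ be a $c$-degrading family, and let $\rho_t$ be the value of $\rho$ under $U_t$.*

*(a) For every $\epsilon>0$ there is $N=N(\epsilon,|\mathbf X|,c)$ such that, for every $n$ and every encoder $e_0:\mathbf A\to\mathbf X^n$, the set $\{t:\rho_t>\epsilon\}$ is covered by $N$ intervals of length $N/\sqrt n$.*

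*(b) If the EXIT functions of a sequence of codes converge pointwise, then $\rho_t\to0$ at every continuity point $t<1$ of the limit. In particular, every sequence of codes has a subsequence along which $\rho_t\to0$ for all but countably many $t$.*

*Proof.* Given $X_i$, the symbol $E_i$ is independent of $E_{\sim i}$. So for $i\notin J$,
$$I(E_i\wedge E_{\sim i}|E_J)\le H(X_i|E_J)-H(X_i|E_{\sim i}).$$
Average over $J=T_{1-cs}\setminus i$ and over $i$. By Definition 5, $\omega(cs)\le g(t+s)-g(t)$ under $U_t$. Theorem 1 with $B=|\mathbf X|$ gives, for $0<s\le1-t$,
$$\rho_t\le C\Big(g(t+s)-g(t)+\frac1{cs\sqrt n}\Big)^{1/8}.\tag{12}$$

For (a), choose $\beta>0$ with $C(2\beta)^{1/8}\le\epsilon$, and let $s=1/(c\beta\sqrt n)$. Suppose $\rho_t>\epsilon$ and $t\le1-2s$. Then $t$ lies in an interval $[js,(j+1)s]$ with $g((j+2)s)-g(js)>\beta$. These increments sum to at most $2\log|\mathbf X|$, so there are at most $2\beta^{-1}\log|\mathbf X|$ such intervals. One more interval covers $(1-2s,1]$.

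For (b), let $n\to\infty$ and then $s\to0$ in (12). The last statement follows from Helly's selection theorem. ∎

**Remark 2.** Windows of width of order $1/\sqrt n$ do occur. Let $k=\lfloor n/2\rfloor$ and $e_0(a)=a\mathsf G$ for a binary $k\times n$ matrix $\mathsf G$. On the erasure channel, $F=(k-\operatorname{rank}\mathsf G_J)\log2$, where $J$ is the unerased set. For a uniformly random matrix, $\min(k,|J|)-\operatorname{rank}\mathsf G_J$ has bounded mean. Fix matrices with this property at erasure probability $\frac12$. By contiguity, the difference stays bounded in probability at erasure probability $\frac12+x/\sqrt n$, for bounded $x$. There $F/\sqrt n$ converges in law to $|x+G/2|^+\log2$, which is not Gaussian.

**Remark 3.** Theorem 1 also applies outside coding. Suppose all $u_i$ are equal, and let $\gamma_j=\mathbb E\log q_{j+1,[j]}(E_{j+1}|E_{[j]})$. This sequence is nondecreasing in $[0,\log B]$. With $n$ observations, $\omega(\eta)=\gamma_{n-1}-\mathbb E\gamma_{n-1-\mathrm{Bin}(n-1,\eta)}$. The sum of these values over $n\in[n_0,2n_0]$ is at most $2n_0\eta\log B$. Take $\eta$ to be a large multiple of $n_0^{-1/2}$. Then, for any prior, $\rho\le\epsilon$ for all but $O_{\epsilon,B}(\sqrt{n_0})$ of these sample sizes. For example, planted $k$-SAT with $n$ independent clauses has $B=(1-2^{-k})^{-1}$. There $F$ is the logarithm of the number of satisfying assignments, and $m$ and $v$ are constant.

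## VII. Universal Hashing

**Definition 6** ([3], [8]). A binning is *c-universal₂* if $\Pr(f_S(a)=f_S(a'))\le1/|\mathbf M|$ for all $a\ne a'$.

Such binnings exist whenever $|\mathbf M|$ divides $|\mathbf A|$. The following bounds are standard (cf. [3], [5], [6]), and we include the short proof.

**Lemma 4.** *Let $k=\log|\mathbf M|$ and $\gamma>0$. Every binning satisfies*
$$I(M\wedge E^nS)\ge\mathbb E|k-F|^+-1,\qquad\delta\ge\Pr(F\le k-\gamma)-e^{-\gamma}.$$
*Every c-universal₂ binning satisfies*
$$I(M\wedge E^nS)\le\mathbb E|k-F|^++1,\qquad\delta\le\Pr(F<k+\gamma)+e^{-\gamma/2}.$$

*Proof.* Let $\xi=|\mathbf M|P(M|E^n,S)$. Then $I(M\wedge E^nS)=\mathbb E\log\xi$ and $\delta=\mathbb E|1-1/\xi|^+$. We have $\xi\ge e^{k-F}$, and $\mathbb E|{-\log\xi}|^+\le1$ by (4). This gives both lower bounds.

Universality gives $\mathbb E[\xi|A,E^n]\le1+e^{k-F}$, and Jensen's inequality gives the first upper bound.

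For the second, fix $E^n$ and remove the posterior atoms larger than $e^{-k-\gamma}$. On average this costs at most $\Pr(F<k+\gamma)$. By universality, the image of the remainder under $f_S$ has mean squared $\ell_2$ distance at most $e^{-k-\gamma}$ from the uniform measure of the same mass. Cauchy–Schwarz completes the proof. ∎

## VIII. Second-Order Bounds on the Wiretap Channel

**Theorem 3.** *Let the eavesdropper's channel $U_t$ belong to a $c$-degrading family, let $\epsilon>0$, and let $N$ be as in Theorem 2. For every $n$ and every channel encoder, the following holds for all $t$ outside $N$ intervals of length $N/\sqrt n$, and all $|\mathbf M|$ dividing $|\mathbf A|$. Put*
$$\mathcal L=\mathbb E\,\Big|\log|\mathbf M|-m(A)-\sqrt{v(A)}\,G\Big|^+.$$
*Then every c-universal₂ binning satisfies*
$$\big|I(M\wedge E^nS)-\mathcal L\big|\le\epsilon\sqrt n+1,$$
*and every binning satisfies $I(M\wedge E^nS)\ge\mathcal L-\epsilon\sqrt n-1$. For an arbitrary single channel $U$, the same bounds hold with $\rho$ in place of $\epsilon$.*

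*Proof.* The function $z\mapsto|k-z|^+$ is 1-Lipschitz, so $\big|\mathbb E|k-F|^+-\mathcal L\big|\le\rho\sqrt n$. Apply Lemma 4 and Theorem 2. ∎

For linear codes we recover the form of the i.i.d. result in [6], with the equivocation and varentropy of the code in place of single-letter quantities.

**Theorem 4.** *Let $U$ be a binary-input symmetric memoryless channel of positive capacity, and let $\mathbf A_n\subset\{0,1\}^n$ be linear codes. Put $H_n=H(A|E^n)$ and $v_n=\operatorname{Var}F$. Assume that $\liminf H_n/n>0$ and that $\rho\to0$, as holds at the noise levels given by Theorem 2(b). Then $v_n=\Theta(n)$, and $(F-H_n)/\sqrt{v_n}$ converges in law to $G$.*

*If $|\mathbf M_n|$ divides $|\mathbf A_n|$ and $\log|\mathbf M_n|=H_n+L\sqrt{v_n}+o(\sqrt n)$, then every sequence of c-universal₂ binnings satisfies*
$$\frac{I(M\wedge E^nS)}{\sqrt{v_n}}\to L\Phi(L)+\Phi'(L),\qquad\delta\to\Phi(L).$$
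*No sequence of binnings has a smaller lower limit under either criterion.*

*Proof.* The channel is equivalent to one with output $(p_i,X_i\oplus N_i)$, where the $p_i\in[0,\frac12]$ are i.i.d. and $N_i\sim\mathrm{Ber}(p_i)$ [20, Ch. 4]. By linearity, $F$ is a function of the independent pairs $(p_i,N_i)$ alone. So $m(a)=H_n$ and $v(a)=v_n$ for all $a$. By Theorem 1, $v_n\le Cn$.

For a lower bound, orthogonality gives $v_n\ge\sum_i\operatorname{Var}\mathbb E[F|p_i,N_i]$. Let $\pi_i=\min_xP(X_i=x|E_{\sim i})$. Then
$$H_n\le\sum_iH(X_i|E_{\sim i})\le nh(\langle\pi_i\rangle),$$
so $\langle\pi_i\rangle$ is bounded away from zero. For $0<p<\frac12$, write $\pi*p=\pi(1-p)+p(1-\pi)$. The identity preceding (3) gives
$$\begin{aligned}\mathbb E[F|p_i=p,N_i=1]-\mathbb E[F|p_i=p,N_i=0]&=h'(p)-\mathbb E[(1-2\pi_i)h'(\pi_i*p)]\\&\ge2h'(p)\,\mathbb E\pi_i.\end{aligned}$$
Hence $v_n\ge4n\langle\pi_i\rangle^2\,\mathbb E[p_1(1-p_1)h'(p_1)^2]$.

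The last expectation vanishes only for an erasure channel, whose erasure probability $t$ lies in $(0,1)$ by our assumptions. In that case, erasing position $i$ raises the mean of $F$ by $H(X_i|E_{\sim i})$. Therefore $v_n\ge t(1-t)H_n^2/n$.

In both cases $v_n=\Theta(n)$, so $d_W((F-H_n)/\sqrt{v_n},G)\to0$. Now apply Lemma 4 with $\gamma=\log n$, and use $\mathbb E|L-G|^+=L\Phi(L)+\Phi'(L)$. ∎

**Remark 4.** In the setting of Theorem 4, let $C_U$ be the capacity of $U$ and $Q$ its output distribution for uniform input. Then
$$H_n=\log|\mathbf A_n|-nC_U+D(P_{E^n}\|Q^n).$$
Code-independent estimates such as those in [4], [8] discard the last term. For LDPC codes with bounded degrees and rate bounded away from one, this term is linear in $n$, because each of linearly many disjoint checks contributes a constant.

For the capacity-achieving codes considered in [8], a mild condition on the degrading channel removes the exceptional set and makes the variance explicit.

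**Theorem 5.** *Let $V:\mathbf X\to\mathbf Y$ and $W:\mathbf Y\to\mathbf E$ have finite alphabets, let $U=W\circ V$, and assume $\eta_0=\sum_e\min_yW(e|y)>0$. Let $Q_V$ be the capacity-achieving output distribution of $V$, and let $Q=Q_VW$. Let $\sigma^2(x)$ be the variance of $\log(U(\cdot|x)/Q)$ under $U(\cdot|x)$. Then every sequence of codes that achieves the capacity $C_V$ with vanishing error probability satisfies $\rho\to0$ and*
$$\mathbb E\,\Big|\sqrt{v(A)}-\Big(\sum_i\sigma^2(X_i)\Big)^{1/2}\Big|=o(\sqrt n).$$

*Proof.* As in [21], Fano's inequality gives
$$D(P_{Y^n}\|Q_V^n)\le nC_V-I(A\wedge Y^n)=o(n).$$
Apply (2) to $\psi(J)=D(P_{Y_J}\|Q_V^J)$. Its increments $\mathbb ED(P_{Y_i|Y_J}\|Q_V)$ are nonnegative and nondecreasing in $J$. So the integrand at $\tau=1-\eta_0$ is $o(n)$.

The channel $W$ can be realized as an erasure of probability $\eta_0$ followed by another channel. By convexity and data processing,
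$$\langle D(P_{E_i|E_{\sim i}}\|Q)\rangle\to0.$$
The left side dominates $\omega(1)$, so $\rho\to0$ by Theorem 1.

Now take $\lambda=Q$. By (1), $\langle|\ell_i|\rangle\to0$, and the moment bounds give $\langle\ell_i^2\rangle\to0$. We have
$$F=\log|\mathbf A|-\sum_i\log\frac{U(E_i|X_i)}{Q(E_i)}+\log\frac{P_{E^n}(E^n)}{Q^n(E^n)}.$$
Given $A$, the sum has variance $\sum_i\sigma^2(X_i)$. The last term differs by $\ell_i$ from a function of $E_{\sim i}$. By the Efron–Stein inequality, its mean conditional variance is at most $n\langle\ell_i^2\rangle=o(n)$. ∎

Finally, let $H_{1+s}(A|E^n)=-s^{-1}\log\mathbb Ee^{-sF}$ be the conditional Rényi entropy. Conjecture 1 of [8] asserts that $H(A|E^n)-H_{1+1/\sqrt n}(A|E^n)=O(\sqrt n)$ for all finite $V,W$ and all capacity-achieving codes. We disprove it by merging two type classes, a device used in [9] for a related variance question.

**Theorem 6.** *Let $V$ be the noiseless binary channel. Let $W$ be the Z-channel that keeps $0$ and maps $1$ to a uniform bit. There are zero-error codes with $\log|\mathbf A_n|=n\log2-O(\sqrt n)$ and*
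$$H(A|E^n)-H_{1+1/\sqrt n}(A|E^n)\ge\big(\log2-\tfrac12\log3-o(1)\big)\,n^{3/4}.$$

*Proof.* Let $w=\lfloor n/2-n^{3/4}\rfloor$, and let $\mathbf A_n$ consist of all words of weight $w$ or $n-w$. Stirling's formula gives the stated size. Let $k$ and $j$ be the weights of $A$ and $E^n$. Then
$$F=-\log P(k|E^n)+\log\frac{\binom nk\binom kj}{\binom nj}.$$
Given either value of $k$, the first term has mean between $0$ and $2\log2$, and $j\sim\mathrm{Bin}(k,\frac12)$. Therefore
$$\mathbb E[F|k]=n\zeta(k/n)+O(\sqrt n),\qquad\zeta(\alpha)=h(\alpha)+\alpha\log2-h(\alpha/2).$$
We have $\zeta'(\frac12)=\log2-\frac12\log3>0$. The two weights are equally likely, so
$$H(A|E^n)-\mathbb E[F|k=w]=\zeta'(\tfrac12)\,n^{3/4}+O(\sqrt n).$$
Jensen's inequality on the event $\{k=w\}$ gives $H_{1+s}(A|E^n)\le\mathbb E[F|k=w]+s^{-1}\log2$. Take $s=1/\sqrt n$. ∎

**Remark 5.** These codes satisfy the assumptions of Theorem 5. So $F$ is asymptotically Gaussian given $A$, while its centre $m(A)$ fluctuates on the scale $n^{3/4}$. This explains why the conjecture fails, and it shows that the conditioning on $A$ in Theorems 1–3 cannot be dropped.

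## IX. Conclusion

We have shown that, along a degrading family of memoryless channels, the posterior information of every code is approximately Gaussian given the transmitted codeword, outside a bounded number of windows of width $O(1/\sqrt n)$. Outside these windows, this determines the second-order leakage of universal hashing in terms of the functions $m$ and $v$ of the code, and no other equal-size binning does better to this order. We have not described the possible laws inside the windows, and the exponent $1/8$ in Theorem 1 has not been optimized.

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, 2011.

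[4] H. Tyagi and A. Vardy, "Universal hashing for information-theoretic security," *Proc. IEEE*, 2015.

[5] W. Yang, R. F. Schaefer, and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," *IEEE Trans. Inf. Theory*, 2019.

[6] M. Hayashi and V. Y. F. Tan, "Equivocations, exponents, and second-order coding rates under various Rényi information measures," *IEEE Trans. Inf. Theory*, 2017.

[7] M. Berta, H.-C. Cheng, and M. Tomamichel, "Second-order expansion of privacy amplification under f-divergence criteria," arXiv:2609.11794, 2026.

[8] K. Akcay, "Finite-length analysis of wiretap codes using universal hash functions," arXiv:2405.06131, 2024.

[9] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with non-vanishing error probability (extended version)," arXiv:1309.0141, 2013.

[10] L. Gavalakis and I. Kontoyiannis, "Sharp second-order pointwise asymptotics for lossless compression with side information," arXiv:2005.10823, 2020.

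[11] W.-K. Chen, P. Dey, and D. Panchenko, "Fluctuations of the free energy in the mixed p-spin models with external field," *Probab. Theory Related Fields*, 2017.

[12] A. Chatterjee, A. Coja-Oghlan, N. Müller, C. Riddlesden, M. Rolvien, P. Zakharov, and H. Zhu, "The number of random 2-SAT solutions is asymptotically log-normal," arXiv:2405.03302, 2024.

[13] A. Coja-Oghlan, D. Kaaser, M. Rolvien, P. Zakharov, and K. Zampetakis, "Fluctuations of the Ising free energy on Erdős–Rényi graphs," arXiv:2601.08590, 2026.

[14] S. Chatterjee, "A new method of normal approximation," *Ann. Probab.*, 2008.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[16] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

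[18] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.

[19] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, 1953.

[20] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge Univ. Press, 2008.

[21] S. Shamai and S. Verdú, "The empirical distribution of good codes," *IEEE Trans. Inf. Theory*, 1997.
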